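# STATISTICAL AND COMPUTATIONAL LIMITS OF TESTING IN CONSTRAINED PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A shape-constrained term in a partial linear model can be tested exactly, controlling for covariates, with one cone projection. We determine how far this test can be from the best one. Suppose the design is fixed, the errors are normal, there are $m$ constrained basis functions, and at least $2m$ degrees of freedom remain after the linear terms are removed. Let $\lambda_*$ be the smallest noncentrality at which some test has uniformly high power. For every such design and any covariates, the cone projection test needs noncentrality at most a constant times $\lambda_*^{3/2}\log(4m)$. The exponent $3/2$ is attained in designs with $m$ covariates, and one strongly confounded covariate already causes a polynomial loss. Under the planted clique conjecture, no polynomial-time test that takes the design as input has such a guarantee with a smaller exponent, even though the alternative is a convex cone.

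*Key words and phrases:* Computational lower bounds, cone projection, confounding, minimax testing, planted clique, statistical dimension.

## 1. Introduction

Suppose that

$$y_i=f(t_i)+x_i^\top\beta+\sigma\varepsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$

where $t_i\in[0,1]$ and $x_i\in\mathbb R^p$ are fixed, $\beta$ and $\sigma$ are unknown, and the $\varepsilon_i$ are independent standard normal. The function $f$ is a monotone or convex spline with $m$ sign-constrained coefficients. Meyer (2018) fitted this model by a single cone projection. She also gave an exact test of constant versus increasing $f$, or linear versus convex $f$, that controls for confounding covariates. We ask how much power this test can lose to the best test, and whether any practical procedure has a better guarantee.

The statistic, called $B_{01}$, is equivalent to the likelihood ratio for a subspace against a cone (Raubertas, Lee and Nordheim (1986)). For known variance, Wei, Wainwright and Guntuboyina (2019) found the separation rate of such tests, and Han, Sen and Shen (2022) gave normal approximations to their power. Wei et al. showed that the likelihood ratio is rate optimal for the orthant and for the monotone cone without covariates. They also showed that its rate is unbounded for the product of a circular cone and a line, although the optimal rate is constant. This leaves the case of (1.1) open, because covariates can turn the spline cone into almost any cone with $m$ independent edges.

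Minimax rates of testing are known for many sets with coordinate symmetries; see Baraud (2002), Ingster and Suslina (2003), and Li and Neykov (2023). Jia and Polyanskiy (2025) bounded the difficulty of testing from below by that of estimation for orthosymmetric convex sets, and noted that their bound fails without symmetry. Detection over general sets is studied by Abdalla, Paouris and Vershynin (2026), and in arXiv:2612.47594, which relates it to the smallest second moment of a mixture likelihood ratio.

Gaps between optimal and polynomial-time procedures were established, under complexity assumptions, by Berthet and Rigollet (2013), Zhang, Wainwright and Jordan (2014), and Ma and Wu (2015), among others. Those problems have sparse, nonconvex parameter sets, over which the likelihood is hard to maximize. In (1.1), maximizing the likelihood is a convex quadratic program.

Section 2 defines the separation $\lambda_B$ of the $B_{01}$ test, the minimax separation $\lambda_*$, and the mean $\delta$ of the null mixing distribution. We assume that at least $2m$ degrees of freedom remain after the linear terms are removed. In Section 3 we prove that, for any covariates,

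$$c\,\{\delta/\log^2(4m)\}^{1/3}\le\lambda_*\le\lambda_B\le C\,\delta^{1/2}.$$

Hence $\lambda_B\le C\lambda_*^{3/2}\log(4m)$. In Section 4 we show that one covariate can cause a polynomial loss, and that $m$ covariates can produce the exponent $3/2$. In Section 5 we show that, under the planted clique conjecture, no polynomial-time test improves this exponent over all designs.

## 2. The Cone and the Test

We follow the notation of Meyer (2018). The $n\times m$ matrix $Z$ holds the constrained basis vectors, the $n\times d_0$ matrix $W_0$ holds the unconstrained ones, and the $n\times p$ matrix $W$ holds the covariates. The mean is $\mu=Za+W_0\beta_0+W\beta$ with $a\ge0$. Except in Theorem 3, $Z$ is arbitrary, so additive shape constraints and nonnegative regression are included. The following is assumed throughout.

(A1) The columns of $[Z|W_0|W]$ are linearly independent, and $\nu=n-d_0-p\ge2m$.

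Let $\mathcal V$ be the column space of $[W_0|W]$. The columns of $\Delta=(I-P_{\mathcal V})Z$ are the edges of the cone $\Omega=\{\Delta a:a\ge0\}$, and $\mu$ ranges over $\mathcal V\oplus\Omega$. Put $\theta=(I-P_{\mathcal V})\mu/\sigma\in\Omega$. The null hypothesis is $\theta=0$, and $\|\theta\|^2$ is the noncentrality.

Fix $\alpha\in(0,0.1]$. The *separation* of a level-$\alpha$ test is the infimum of the $\lambda$ for which its power is at least $1-\alpha$ whenever $\|\theta\|^2\ge\lambda$. Let $\lambda_*$ be the infimum of the separations of all level-$\alpha$ tests. The positive constants $c$ and $C$ depend only on $\alpha$ and may change from one occurrence to the next. Matrix norms are operator norms, and

$$L=4\log(4m).$$

Let $\Pi$ be the projection onto $\Omega$. For $x\in\mathcal V^\perp$, let $J(x)$ index the edges with positive coefficients in $\Pi x$, and write $T(x)=\|\Pi x\|^2$ and $R(x)=\|x-\Pi x\|^2$. The map $\Pi$ is 1-Lipschitz, and

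$$x^\top\Pi x=T(x),\qquad T(x)+R(x)=\|x\|^2,\qquad \nabla T(x)=2\Pi x.$$

Also $(x-\Pi x)^\top\theta\le0$ for all $\theta\in\Omega$.

We have $(I-P_{\mathcal V})y/\sigma=\theta+g$, where $g$ is standard normal on $\mathcal V^\perp$, and

$$B_{01}=T(\theta+g)/\|\theta+g\|^2 .$$

Given $|J(g)|=d$, the variables $T(g)$ and $R(g)$ are independent $\chi^2_d$ and $\chi^2_{\nu-d}$ (Raubertas, Lee and Nordheim (1986)). This gives the mixture-of-betas null distribution. Let $\lambda_B$ be the separation of the resulting exact test. The mean of the mixing distribution,

$$\delta=\mathrm E|J(g)|=\mathrm E\,T(g)\in[1/2,m],$$

is the statistical dimension of $\Omega$ (Amelunxen et al. (2014)). For a random $\theta\in\Omega$, possibly depending on $g$,

$$\mathrm E(g^\top\theta)\le \mathrm E\{(\Pi g)^\top\theta\}\le(\delta\,\mathrm E\|\theta\|^2)^{1/2}.\tag{2.1}$$

We use two Gaussian inequalities (Boucheron, Lugosi and Massart (2013), Theorems 3.20 and 5.5). The Poincaré inequality is $\mathrm{var}\,h(g)\le \mathrm E\|\nabla h(g)\|^2$. The concentration inequality states that, if $h$ is $b$-Lipschitz,

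$$\mathrm E\exp h(g)\le\exp\{\mathrm Eh(g)+b^2/2\}.\tag{2.2}$$

## 3. Rates of Separation

The first result adapts Theorem 1 of Wei, Wainwright and Guntuboyina (2019) to unknown variance and finitely many edges. It is proved in the Appendix.

**Theorem 1.** *Under (A1), $\lambda_B\le C\delta^{1/2}$. If $\delta\ge CL^2$, then also $\lambda_B\ge c\delta^{1/2}$.*

The upper bound persists if the critical value is replaced by the largest of $k=\lceil1/\alpha\rceil$ simulated null values. That test has level at most $\alpha$. With probability at least $1-\alpha/2$, all the simulated values lie below the exact critical value for level $\alpha/(2k)$, and the theorem applies at that level. So a bounded number of cone projections suffices.

The next result limits what any other test can achieve.

**Theorem 2.** *Under (A1), $\lambda_*\ge(\delta/L^2)^{1/3}/10$. This holds even if $\sigma$ is known.*

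**Corollary 1.** *Under (A1), $\lambda_B\le CL\lambda_*^{3/2}$.*

Wei et al. obtained a lower bound by using the law of $\Pi g$ as a prior. The mean of that prior can be large, and then a linear statistic detects it. We shift $g$ before projecting, so that the mean becomes small. The following lemma, which is where the number of edges enters, ensures that the projection stays long.

**Lemma 1.** *Let $v\in\mathcal V^\perp$, $F=\Pi(g-v)$ and $D=\mathrm E(g^\top F)$. If $D\ge1$, then $\mathrm E\|F\|^2\ge D/L$.*

*Proof:* Let $J=J(g-v)$. The divergence of $F$ is $|J|$ almost everywhere, so Stein's identity gives $D=\mathrm E|J|$, as in Meyer and Woodroofe (2000).

For $K\subseteq\{1,\ldots,m\}$, let $P_K$ project onto the span of the edges indexed by $K$. Since $\mathrm E\exp(\|P_Kg\|^2/4)=2^{|K|/2}$,

$$\mathrm E\sum_K\exp\left\{\frac{\|P_Kg\|^2}{4}-|K|\log(\sqrt2\,m)\right\}=\left(1+\frac1m\right)^m\le e .$$

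Keep only the term $K=J$ and apply Jensen's inequality. This gives

$$\mathrm E\|P_Jg\|^2\le4+4D\log(\sqrt2\,m)\le LD.$$

Finally, $g^\top F\le\|P_Jg\|\|F\|$, so $D^2\le LD\,\mathrm E\|F\|^2$. ∎

*Proof of Theorem 2:* Put $\ell=(\delta/L^2)^{1/3}$, and take $\sigma=1$ and $\mu=\theta$. It suffices to find a prior on $\{\theta\in\Omega:\|\theta\|^2\ge\ell/10\}$ for which two independent draws satisfy

$$\mathrm E\exp(\theta^\top\theta')\le4.\tag{3.1}$$

The left side is the null second moment of the mixture likelihood ratio. By the Cauchy–Schwarz inequality, (3.1) bounds the average power of every level-$\alpha$ test by $(4\alpha)^{1/2}<1-\alpha$. If $\ell<12$, a point mass with $\|\theta\|^2=1.2$ will do, so assume $\ell\ge12$.

Set $\gamma=\ell L$, and let $v$ minimize the differentiable and coercive function

$$v\mapsto\mathrm E\,T(g-v)+\|v\|^2/\gamma .$$

Write $F=\Pi(g-v)$, $w=\mathrm EF$ and $\psi=\mathrm E\|F\|^2$. The gradient vanishes at $v$, so $v=\gamma w$. Taking expectations in $(g-v)^\top F=\|F\|^2$ gives

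$$D=\mathrm E(g^\top F)=\psi+\gamma\|w\|^2 .$$

Since $\Pi$ is 1-Lipschitz,

$$\delta^{1/2}\le\psi^{1/2}+\gamma\|w\|\le\{(1+\gamma)D\}^{1/2}.$$

Thus $D\ge\delta/(2\gamma)=\ell^2L/2\ge1$. Lemma 1 gives $\psi\ge D/L$, and therefore

$$\psi\ge\ell^2/2,\qquad\|w\|^2\le D/\gamma\le\psi/\ell.\tag{3.2}$$

Let $\mathcal E$ be the event that $\psi/2\le\|F\|^2\le2\psi$ and $w^\top F\le\|w\|^2+2\|w\|$. The Poincaré inequality gives $\mathrm{var}\|F\|^2\le4\psi$ and $\mathrm{var}(w^\top F)\le\|w\|^2$. By Chebyshev's inequality, $\mathrm P(\mathcal E)\ge1-16/\psi-1/4\ge1/2$.

Put $b=\ell/(5\psi)$, and let the prior be the law of $b^{1/2}F$ given $\mathcal E$. It has the required support. Fix a value $F'$ satisfying the conditions of $\mathcal E$. By (2.2),

$$\mathrm E\{\exp(bF^\top F')\mid\mathcal E\}\le2\exp\left(b\|w\|^2+2b\|w\|+b^2\psi\right).$$

By (3.2), the exponent is at most $1/5+(2/5)(2/\ell)^{1/2}+2/25<\log2$. This proves (3.1). ∎

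## 4. Confounding by the Linear Term

In each example below, $B_{01}$ is outperformed by a pair of ordinary $F$ tests.

**Lemma 2.** *Suppose that a matrix $M$ of rank at most $d$ and a vector $v$ satisfy*

$$\|\theta\|^2\le\|M\theta\|^2+(v^\top\theta)^2\quad\text{for all }\theta\in\Omega.\tag{4.1}$$

*Then, under (A1), $\lambda_*\le C(\|M\|^2d^{1/2}+\|v\|^2)$.*

*Proof:* After projecting, we may assume that $v$ and the rows of $M$ lie in the span of $\Omega$. Let $E$ be the row space of $M$. Apply level-$\alpha/2$ $F$ tests of $P_E\theta=0$ and of $v^\top\theta=0$, each using the $\nu-m\ge m$ residual degrees of freedom. Reject if either test rejects.

The proof of the upper bound in Theorem 1 covers subspaces. It shows that the power is at least $1-\alpha$ if $\|P_E\theta\|^2>Cd^{1/2}$ or $(v^\top\theta)^2>C\|v\|^2$. If neither holds, (4.1) gives $\|\theta\|^2\le C(\|M\|^2d^{1/2}+\|v\|^2)$. ∎

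We begin with one covariate that is highly correlated with $t$. Let $t_i=i/n$ and $W_0=\mathbf 1$. Let $Z$ be the monotone quadratic spline basis with $m$ equally spaced knots, where $n\ge2m+2$. Let $e_1$ be the vector of the $t_i$, centered and scaled to length one, and let $e_2$ be a unit vector orthogonal to all spline vectors. Take

$$W=(1-\tau^2)^{1/2}e_1+\tau e_2,$$

so that $\tau^{-2}$ is the variance inflation factor. The proof of the next theorem is in the Appendix.

**Theorem 3.** *In this design, if $C\log^2n\le1/\tau\le m$, then $\lambda_*\le C\tau^{-2/5}$ and $\lambda_B\ge c\tau^{-1/2}$.*

With more covariates, $\Omega$ can be given nearly any form.

**Lemma 3.** *Let $[Z|W_0]$ have independent columns, with $n\ge3m+d_0$, and let $A$ be an invertible $m\times m$ matrix. There are $n\times m$ matrices $W$ and $U$ such that (A1) holds and*

$$\Omega=\{UAa:a\ge0\},\qquad\|U^\top U-I\|\le1/m .$$

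*If $Z$, $W_0$ and $A$ are rational, rational $W$ and $U$ can be computed in time polynomial in their bit length.*

*Proof:* Let $\tilde Z$ be the residual of $Z$ after regression on $W_0$, and put $\Sigma=\tilde Z^\top\tilde Z$. Let $Q$ have $m$ nonzero columns that are orthogonal to each other and to $[Z|W_0]$. For $\eta>0$, set $E=\eta QA$ and $W=Z+E$. Then (A1) holds, and

$$\Delta^\top\Delta=\Sigma-\Sigma(\Sigma+E^\top E)^{-1}\Sigma=\{\Sigma^{-1}+(E^\top E)^{-1}\}^{-1}.$$

With $U=\eta^{-1}\Delta A^{-1}$, the cone has the stated form, and

$$(U^\top U)^{-1}=\eta^2A\Sigma^{-1}A^\top+(Q^\top Q)^{-1}.$$

Scale the columns of $Q$ and choose $\eta$ so that $\|(Q^\top Q)^{-1}-I\|$ and $\eta^2\mathrm{tr}(A\Sigma^{-1}A^\top)$ are each at most $1/(4m)$. This gives the bound on $U^\top U$. Only rational linear algebra and approximate normalization are needed. ∎

For a $k\times s$ matrix $H$ with $s+k=m$, define

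$$\mathcal K(H)=\{(a,u)\in\mathbb R^s\times\mathbb R^k:\ a\ge0,\ u\ge Ha\}.$$

This cone is generated by the columns of the invertible matrix $A=\begin{pmatrix}I&0\\H&I\end{pmatrix}$. Lemma 3 therefore gives covariates for which $\Omega=U\mathcal K(H)$. An inequality of the form (4.1) on $\mathcal K(H)$ yields one on $\Omega$, by composition with the pseudo-inverse of $U$. This at most doubles $\|M\|^2$ and $\|v\|^2$.

**Theorem 4.** *Let $m\ge C$, and let $[Z|W_0]$ have independent columns, with $n\ge3m+d_0$. There is a matrix $W$ of $m$ covariates, satisfying (A1), for which*

$$\lambda_*\le Cm^{1/3},\qquad\delta\ge cm,\qquad\lambda_B\ge cm^{1/2}.$$

*Hence the exponents $1/3$ in Theorem 2 and $3/2$ in Corollary 1 cannot be improved.*

*Proof:* Let $k=\lceil m^{2/3}\rceil$ and $s=m-k$. Divide $\{1,\ldots,s\}$ into $k$ groups $G$, each of size at most $2s/k$. Define $H$ by

$$(Ha)_G=\sum_{j\in G}a_j-\frac{|G|}{s}\mathbf 1^\top a,$$

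and take $\Omega=U\mathcal K(H)$. If $(a,u)\in\mathcal K(H)$, then because $a\ge0$,

$$\|a\|^2\le\sum_G\Big(\sum_{j\in G}a_j\Big)^2\le2\|u\|^2+\frac8k(\mathbf 1^\top a)^2 .$$

Lemma 2 gives $\lambda_*\le C(k^{1/2}+s/k)\le Cm^{1/3}$.

The vector $\zeta=(U^\top U)^{-1/2}U^\top g$ is standard normal in $\mathbb R^m$. Let $a$ consist of the positive parts of its first $s$ coordinates, and put $\vartheta=(a,Ha)\in\mathcal K(H)$. Each $(Ha)_G$ has mean zero and variance at most $|G|/2$. Hence $\mathrm E\|\vartheta\|^2\le s$, while $\mathrm E(\zeta^\top\vartheta)=s/2$.

Since $g^\top U\vartheta\ge\zeta^\top\vartheta-\|\zeta\|\|\vartheta\|/m$, we have $\mathrm E(g^\top U\vartheta)\ge s/2-1$. Then (2.1) gives $\delta\ge cm$, and Theorem 1 gives the bound on $\lambda_B$. ∎

## 5. Tests Computable in Polynomial Time

The better tests in Section 4 are simple, and one might hope to find such a test automatically from the design. We show that this cannot be done in general, subject to a standard conjecture.

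A *polynomial-time test* is a randomized algorithm that receives rational $(Z,W_0,W)$ and may read the binary digits of $y$. It must stop in time polynomial in the bit length of $(Z,W_0,W)$. We state the planted clique conjecture as in Brennan, Bresler and Huleihel (2018).

(PC) Under the null law, the edges of a graph on $N$ vertices are present independently with probability $1/2$. Under the planted law, all edges within a uniformly random set $S$ of $\kappa$ vertices are added. If $\limsup\log\kappa/\log N<1/2$, then for every randomized polynomial-time algorithm that tests between these laws, the sum of the two error probabilities is at least $1-o(1)$.

For each $m$, fix rational matrices $Z$ and $W_0$ with jointly independent columns and $n\ge3m+d_0$, computable in time polynomial in $m$. Monotone or convex splines with equally spaced knots and design points are examples.

**Theorem 5.** *Assume (PC). Let $\phi$ be a polynomial-time test that, for every design, rejects with probability at most $\alpha$ when $y\sim N(0,I)$. Let $\epsilon>0$. For infinitely many $m$ there are a rational matrix $W$ of $m$ covariates, satisfying (A1), and a vector $\theta\in\Omega$ such that*

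$$\lambda_*\le m^{1/3+\epsilon},\qquad m^{1/2-\epsilon}\le\|\theta\|^2\le m^{1/2},$$

*and $\phi$ rejects with probability at most $\alpha+\epsilon$ when $y\sim N(\theta,I)$.*

Under (PC), then, no polynomial-time test satisfies Corollary 1 with an exponent below $3/2$. This remains so if $\sigma$ is known and $L$ is replaced by $m^{o(1)}$. The unconstrained $F$ test has separation at most $Cm^{1/2}$. On these designs the shape constraint reduces the minimax separation to $m^{1/3+\epsilon}$ or less, but $\phi$ gains almost nothing from it.

The proof splits a graph into two parts, one for the covariates and one for the response. The splitting is the graph cloning of Brennan, Bresler and Huleihel (2019). The conversion of bits to normal variables follows Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Wang, Berthet and Plan (2016) hid a clique in a design matrix to show that restricted isometry is hard to certify. The new ingredient is the cone defined by (5.1) and (5.2).

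We need the restricted isometry theorem of Rudelson and Vershynin (2008), in the following form.

**Lemma 4.** *(From Theorem 12.31 of Foucart and Rauhut (2013).) Let $\Gamma$ be an $r\times s$ matrix with independent, identically distributed rows. Suppose its entries are bounded by $3$ in absolute value, and each row has second moment matrix $I$. If $r\ge Cq\log^4s$, then with probability at least $1-s^{-\log^3s}$, every $a$ with at most $q$ nonzero entries satisfies $\|\Gamma a\|^2\le2r\|a\|^2$.*

On this event, every $a\in\mathbb R^s$ satisfies

$$\|\Gamma a\|\le(2r)^{1/2}\left(\|a\|+q^{-1/2}\|a\|_1\right).$$

To see this, sort the entries of $a$ by magnitude and cut them into blocks of $q$. The length of each block after the first is at most $q^{-1/2}$ times the $\ell_1$ norm of the preceding block.

*Proof of Theorem 5:* We may assume $\epsilon<1/4$. Let $N$ be large, and put

$$\kappa=\lfloor N^{1/2-\epsilon/4}\rfloor,\qquad\rho=N/\kappa^2\sim N^{\epsilon/2},\qquad\ell=\lceil\log N\rceil .$$

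Take a graph from the null or planted law, with $S$ empty in the null case.

*Step 1: splitting the graph.* For each pair $\{i,j\}$, generate three bits. If the edge is present, set all three to one. Otherwise draw them independently with success probabilities $3/4$, $3/4$ and $8/9$, conditionally on their not all being one. These probabilities have product $1/2$. Hence, given $S$, all the bits are independent. They equal one for pairs within $S$, and they have the stated success probabilities for other pairs.

Use the first two bits to define $b_{ij}$ and $b_{ji}$, coding a one as $1$ and a zero as $-3$. Draw each $b_{ii}$ independently, equal to $1$ with probability $3/4$ and to $-3$ otherwise. The $b_{ij}$ with $i\notin S$ are then independent and identically distributed, with mean $0$ and variance $3$.

*Step 2: the covariates.* Let $s=\binom N2$, and index $a\in\mathbb R^s$ by unordered pairs. Define the linear forms

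$$z_i(a)=\frac4{\kappa^2}\sum_{j<l}\Big(b_{ij}b_{il}+\frac9{\kappa-1}\Big)a_{jl},\qquad i=1,\ldots,N.\tag{5.1}$$

Fix two partitions of the vertices. The fine partition has at most $\lceil N^{5/6}\rceil$ cells $G$, each of size at most $\lceil N^{1/6}\rceil$. The coarse partition has at most $\lceil N^{1/2}\rceil$ cells $G'$, each of size at most $\lceil N^{1/2}\rceil$. Let $H$ have one row for each pair $(G,G')$, given by

$$(Ha)_{G,G'}=\sum_{i\in G}\Big\{\sum_{j\in G',\,j\ne i}a_{ij}-\ell z_i(a)\Big\}.\tag{5.2}$$

There are $k\le CN^{4/3}$ rows, so $m=s+k\sim N^2/2$. Use Lemma 3 to compute $W$ and $U$ with $\Omega=U\mathcal K(H)$.

Under the planted law, call $(S,b)$ *good* if the following two conditions hold.

(i) No coarse cell contains more than $\ell$ vertices of $S$.

(ii) For all $a\ge0$,
$$\sum_{i\notin S}\Big(\sum_{j<l}b_{ij}b_{il}a_{jl}\Big)^2\le C\{N\|a\|^2+\ell^4(\mathbf 1^\top a)^2\}.$$

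Condition (i) fails with probability at most $N(2\kappa N^{-1/2})^{\ell}$. For (ii), apply Lemma 4 to the rows $(b_{ij}b_{il}/3)_{j<l}$, $i\notin S$, with $q=\lfloor cN/\ell^4\rfloor$. Thus $(S,b)$ is good with probability tending to one. In Steps 3 and 4 we assume that it is good.

*Step 3: the clique gives an alternative.* Let $a^S$ be the indicator of the pairs within $S$. Because $b_{ij}^2\le9$,

$$z_i(a^S)=\frac2{\kappa^2}\Big\{\Big(\sum_{j\in S}b_{ij}\Big)^2-\sum_{j\in S}b_{ij}^2+9\kappa\Big\}\ge\frac2{\kappa^2}\Big(\sum_{j\in S}b_{ij}\Big)^2 .$$

So $z_i(a^S)\ge0$ for every $i$, and $z_i(a^S)\ge2(1-4/\kappa)^2\ge1$ for $i\in S$. Together with (i), this makes every term in braces in (5.2) nonpositive. Hence $Ha^S\le0$, and

$$\theta=U(a^S/\ell,\,0)\in\Omega .$$

Its squared length is of order $N^{1-\epsilon/2}/\ell^2$, which lies between $m^{1/2-\epsilon}$ and $m^{1/2}$.

*Step 4: the minimax separation is small.* Let $(a,u)\in\mathcal K(H)$. From (5.1), (ii) and $\ell^4\le\rho$,

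$$\sum_{i\notin S}z_i(a)^2\le\frac{C}{\kappa^4}\left\{N\|a\|^2+\rho(\mathbf 1^\top a)^2\right\}=\frac{C\rho^2}{N}\|a\|^2+\frac{C\rho^3}{N^2}(\mathbf 1^\top a)^2.\tag{5.3}$$

Let $\bar S$ be the union of the fine cells that meet $S$, so $|\bar S|\le2N^{2/3}$. Split $a$ into the part $a^{\rm in}$ on pairs within $\bar S$ and the remainder $a^{\rm out}$. Every pair in the remainder has an endpoint in a fine cell disjoint from $S$. Using $a\ge0$, then $Ha\le u$, and then the Cauchy–Schwarz inequality,

$$\begin{aligned}
\|a^{\rm out}\|^2&\le\sum_{G\cap S=\emptyset}\ \sum_{G'}\Big(\sum_{i\in G}\ \sum_{j\in G',\,j\ne i}a_{ij}\Big)^2\\
&\le2\|u\|^2+2\ell^2\sum_{G\cap S=\emptyset}\ \sum_{G'}\Big(\sum_{i\in G}z_i(a)\Big)^2\\
&\le2\|u\|^2+C\ell^2N^{2/3}\sum_{i\notin S}z_i(a)^2 .
\end{aligned}$$

Substitute (5.3). The resulting coefficient of $\|a\|^2$ is $C\ell^2\rho^2N^{-1/3}$, which is below $1/2$ for large $N$. Therefore

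$$\|a\|^2+\|u\|^2\le2\|a^{\rm in}\|^2+5\|u\|^2+C\ell^2\rho^3N^{2/3}\,\frac{(\mathbf 1^\top a)^2}{N^2}.$$

The vector $(a^{\rm in},u)$ has at most $CN^{4/3}$ coordinates, and $\|\mathbf 1\|^2=s\le N^2$. Lemma 2 gives

$$\lambda_*\le C\ell^2\rho^3N^{2/3}\le m^{1/3+\epsilon}.$$

*Step 5: the response.* Let $\varphi_0$ and $\varphi_1$ be the densities of $N(0,1)$ and $N(1/\ell,1)$. For each pair, draw a number from $\varphi_1$ if its third bit is one. If the bit is zero, draw from the density proportional to $(\varphi_0-\frac89\varphi_1)_+$.

For a pair within $S$, the number has density $\varphi_1$. For any other pair, its law is at total variation distance

$$\int\left(\tfrac89\varphi_1-\varphi_0\right)_+\le e^{-c\ell^2}$$

from $N(0,1)$, because the integrand vanishes below $\ell\log(9/8)$. The sum of these distances over all pairs tends to zero.

Append $k$ independent standard normal variables to obtain $\tilde y\in\mathbb R^m$. Let $P_U$ project onto the columns of $U$, let $\xi\sim N(0,I_n)$ be independent, and set

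$$y=U\tilde y+(I-P_U)\xi .$$

The matrix $UU^\top+I-P_U$ is within $m^{-1/2}$ of $I$ in Frobenius norm. Hence the conditional law of $y$ given $(S,b)$ is within $o(1)$ in total variation of $N(0,I)$ in the null case, and of $N(\theta,I)$ in the planted case. The error is uniform in $(S,b)$.

These draws take polynomial time. The second density can be sampled by rejection from $\varphi_0$, with acceptance probability at least $1/9$, stopping after $N$ trials. The test reads only polynomially many digits, and the approximating normal laws have bounded marginal densities. Working to a sufficiently large polynomial number of binary places therefore reproduces all the digits read, except with probability $o(1)$.

*Step 6: conclusion.* Applying $\phi$ to $(Z,W_0,W,y)$ is a polynomial-time algorithm on the graph. Under the null law it rejects with probability at most $\alpha+o(1)$. By (PC), the same bound holds under the planted law. So the power of $\phi$ at $N(\theta,I)$, averaged over good $(S,b)$, is at most $\alpha+o(1)$. For every large $N$, some good $(S,b)$ gives power at most $\alpha+\epsilon$. Steps 3 and 4 give the other assertions. ∎

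## 6. Discussion

The quantity $\delta$ is the mean of the mixing distribution that is already simulated to calibrate $B_{01}$. Theorem 2 turns it into an explicit lower bound for all tests on the design at hand. When $\delta$ is at most a power of $\log m$, the cone projection test is minimax up to logarithmic factors. In general, $\lambda_B/\lambda_*\le C\delta^{1/6}L^{2/3}$. We have not determined the best power of $L$.

Theorems 4 and 5 are worst-case statements, and their designs have $m$ covariates that are nearly collinear with the basis vectors. For monotone splines and one covariate, Theorem 3 and Corollary 1 place the worst-case exponent for $B_{01}$ between $5/4$ and $3/2$. Its exact value remains open, as does the existence of an efficient minimax test for fixed $p$.

Theorem 5 concerns algorithms that receive the covariates as input, as statistical software does. For any one of its designs, two $F$ tests achieve separation $m^{1/3+\epsilon}$. The difficulty lies in finding them from the design.

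## Appendix

### A. Proofs

*Proof of Theorem 1:* Write $T=T(g)$ and $R=R(g)$. The ratio $T/R$ has no atom except at zero, and $\mathrm P(T>0)\ge1/2$. So there is an $r>0$ with $\mathrm P(T>rR)=\alpha$. Put

$$X(x)=rR(x)-T(x).$$

The test rejects when $X(\theta+g)<0$.

By Markov's inequality, $\mathrm P(T>3\delta/\alpha)\le\alpha/3$. The variable $R$ is at least a $\chi^2_{\nu-m}$ variable, so $\mathrm P(R<c\nu)\le\alpha/3$. Hence $r\le C\delta/\nu\le C$.

For the upper bound, the Poincaré inequality gives $\mathrm{var}\,T\le4\delta$ and $\mathrm{var}\,R\le4\nu$. Thus $X(g)$ has standard deviation at most $C\delta^{1/2}$. Since $\mathrm P\{X(g)<0\}=\alpha$, Chebyshev's inequality gives $\mathrm EX(g)\le C\delta^{1/2}$, and then $\mathrm P\{X(g)\ge C\delta^{1/2}\}\le\alpha/2$.

If $\theta\in\Omega$, then $\theta+\Pi g\in\Omega$, so $R(\theta+g)\le R$. Because $X(x)=(1+r)R(x)-\|x\|^2$,

$$X(\theta+g)\le X(g)-\|\theta\|^2-2\theta^\top g .$$

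As $\delta\ge1/2$, the right side is negative with probability at least $1-\alpha$ once $\|\theta\|^2\ge C\delta^{1/2}$. The argument is unchanged if $\Omega$ is replaced by a subspace of at most half the ambient dimension, with $\delta$ equal to its dimension. This is the case used in Lemma 2.

For the lower bound, let $e_1,\ldots,e_m$ be the edges scaled to length one. Put $w=\mathrm E\,\Pi g$ and $h=\min_je_j^\top w$. Write $\Pi g=\sum_ja_je_j$ with $a_j\ge0$. If $h>0$, then

$$\|\Pi g\|^2=\sum_ja_j\,g^\top e_j\le\max_j|g^\top e_j|\;\frac{w^\top\Pi g}{h}.$$

So $h\|\Pi g\|\le\|w\|\max_j|g^\top e_j|$. Taking expectations and using $\|w\|\le \mathrm E\|\Pi g\|$ gives $h\le\{2\log(2m)\}^{1/2}$. In all cases, therefore, some unit edge $e$ has $e^\top w\le L^{1/2}$.

Take $\theta=\lambda^{1/2}e$. Both $e^\top\Pi g$ and $e^\top g$ have variance at most one. So, with probability at least $0.92$, we have $e^\top\Pi g\le L^{1/2}+5$ and $|e^\top g|\le5$. The vector $z=\Pi(\theta+g)$ satisfies $\|z\|^2=z^\top(\theta+g)\le z^\top(\theta+\Pi g)$. On the event just described,

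$$T(\theta+g)\le\|\theta+\Pi g\|^2\le T+C(\lambda+L),\qquad\|\theta+g\|^2\ge\|g\|^2-25 .$$

Since $X(x)=r\|x\|^2-(1+r)T(x)$ and $r\le C$, rejection on this event implies $T>rR-C(\lambda+L)$.

Given $R$ and $|J(g)|=d\ge2$, the density of $T$ is at most $Cd^{-1/2}$. Also $\mathrm{var}|J(g)|\le\mathrm{var}\,T\le4\delta$, so $\mathrm P\{|J(g)|<\delta/2\}\le16/\delta$. The power at $\theta$ is therefore at most

$$\alpha+0.08+16/\delta+C(\lambda+L)\delta^{-1/2}.$$

This is below $1-\alpha$ when $\lambda=c\delta^{1/2}$ and $\delta\ge CL^2$. ∎

*Proof of Theorem 3:* Put $e=\tau e_1-(1-\tau^2)^{1/2}e_2$. This is a unit vector in $\mathcal V^\perp$, and $(I-P_{\mathcal V})e_1=\tau e$. Write an increasing spline vector as $f=b_0\mathbf 1+be_1+h$, with $h$ orthogonal to $\mathbf 1$ and $e_1$. The corresponding element of $\Omega$ is the orthogonal sum $\theta=\tau be+h$.

Let $k=\lceil\tau^{-4/5}\rceil$. Divide $\{1,\ldots,n\}$ into at most $C(k+\log n)\le Ck$ consecutive blocks of length at most $Cn/k$. Choose them so that the two end blocks are singletons and adjacent lengths have bounded ratio. This can be done by doubling the lengths inward from each end until they are of order $n/k$.

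For $i$ in an inner block $j$, the value $f_i$ lies between the averages of $f$ over blocks $j-1$ and $j+1$. With bars denoting block averages, it follows that

$$|h_i|\le|\bar h_{j-1}|+|\bar h_{j+1}|+C|b|/(kn^{1/2}).$$

If $P$ projects onto the vectors that are constant on blocks, summing the squares gives $\|h\|^2\le C\|Ph\|^2+Cb^2/k^2$. Since $h=(I-ee^\top)\theta$ and $\tau b=e^\top\theta$,

$$\|\theta\|^2\le C\|P(I-ee^\top)\theta\|^2+\{1+C(k\tau)^{-2}\}(e^\top\theta)^2 .$$

Lemma 2 gives $\lambda_*\le C\{k^{1/2}+(k\tau)^{-2}\}\le C\tau^{-2/5}$.

For the other bound, retain every $\lceil\tau m\rceil$th knot. The retained knots have spacing of order $\tau$. They carry $q$ quadratic B-splines with disjoint supports, where $q$ is of order $1/\tau$. Scale these so that their vectors $\psi_1,\ldots,\psi_q$ have length one. Their slopes are then at most $C\tau^{-3/2}n^{-1/2}$ in absolute value, while $e_1$ has slope at least $n^{-1/2}$. Hence

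$$f=C\tau^{-3/2}e_1+\sum_{j=1}^q\mathrm{sign}(g^\top\psi_j)\,\psi_j$$

is an increasing spline vector. The vector $\theta=(I-P_{\mathcal V})f\in\Omega$ has length at most $C\tau^{-1/2}$. Because the $\psi_j$ are orthonormal and $\dim\mathcal V=2$,

$$\mathrm E(g^\top\theta)=(2/\pi)^{1/2}\sum_{j=1}^q\|(I-P_{\mathcal V})\psi_j\|\ge(2/\pi)^{1/2}(q-2).$$

Then (2.1) gives $\delta\ge c/\tau$, and Theorem 1 gives $\lambda_B\ge c\tau^{-1/2}$. ∎
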